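# The optimum execution order of queries in linear storage with any number of heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch of $n$ queries is to be answered on a file in linear storage. Query $i$ requires an uninterrupted scan from location $L_i$ to location $R_i>L_i$. Kollias, Manolopoulos and Papadimitriou gave an $O(n\log n)$ bound for minimizing the travel of one head. We solve the problem for $k$ independent heads, with arbitrary given starting locations and no obligation to return, minimizing their total travel. Once the endpoints and starting locations are sorted, an optimum schedule is found in $O(n+k)$ time, and the sorting is unavoidable even for one head. We also classify the variants with other reading directions. A mixture of forward and backward queries, which those authors left open, takes $O(n\log n)$ time for one head, and so does a batch of two-way queries. Both variants are NP-hard when $k$ is part of the input. A mixture of forward and two-way queries is NP-hard for a single head.

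*Keywords*: Databases, analysis of algorithms, batched queries, stacker crane problem, Monge matrices

## 1. Introduction

When a batch of queries is run against a tape or a disk, the time spent reading is fixed, but the time spent seeking depends on the order of execution. Kollias, Manolopoulos and Papadimitriou [8] studied the best order for one head. If the file is mirrored on several drives, one must also decide which head answers which query. We show that this larger problem is no harder than sorting its input.

We are given $n\geq1$ queries $q_i=[L_i,R_i]$, with $L_i<R_i$, and the starting locations of $k\geq 1$ heads. To answer $q_i$, a head must go to $L_i$ and read without interruption up to $R_i$. A *schedule* gives each head a sequence of queries, possibly empty, so that every query occurs exactly once. The heads move independently, may pass one another, and stay where they finish. The *cost* of a schedule is the total distance that the heads travel while not reading. The *$k$-head query sequencing problem* asks for a schedule of least cost. The problem of [8] is the case of one head, starting to the left of all queries. Running times refer to a random access machine with unit-cost arithmetic.

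Table 1 shows the six queries used as an example in [8]. For one head at location 0, the best order is $q_2,q_4,q_3,q_1,q_5,q_6$, of cost 87. If a second head is available at location 60, it should take over $q_5$ and $q_6$, and the cost falls to $59+18=77$.

**Table 1.** The example of [8]

| | $q_1$ | $q_2$ | $q_3$ | $q_4$ | $q_5$ | $q_6$ |
|---|---|---|---|---|---|---|
| $L_i$ | 12 | 5 | 43 | 20 | 70 | 72 |
| $R_i$ | 90 | 30 | 53 | 40 | 80 | 82 |

We call the queries just described *forward*. A *backward* query must be read from $R_i$ to $L_i$, and a *two-way* query may be read in either direction. For one head, [8] states an $O(n\log n)$ bound when all queries are forward and when all are two-way, and asks about mixtures of forward and backward queries. Table 2 lists what we prove for every combination of types. Its first row is the main result.

**Table 2.** Results (all hardness results hold in the strong sense)

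| Query types allowed | One head | $k$ part of the input |
|---|---|---|
| forward only, or backward only | sorting $+\,O(n)$ | sorting $+\,O(n+k)$ |
| forward and backward | $O(n\log n)$ | NP-hard |
| two-way only | $O(n\log n)$ | NP-hard |
| two-way and at least one other type | NP-hard | NP-hard |

The closest earlier work concerns one server whose final location is prescribed. With prescribed reading directions, this is a case of the traveling salesman problem of Gilmore and Gomory [7], also known as the stacker crane problem on a path. Atallah and Kosaraju [2] reduced it to a minimum spanning tree computation. Frederickson [6] proved a converse reduction and obtained the same bound on a circle, and Chen, Shi and Xu [4] extended that bound to every fixed topology. Trying all final locations, these methods solve our problem with about $n^k$ spanning tree computations. In particular, they already give a polynomial algorithm for the open problem of [8], though a roughly quadratic one. For several servers in general graphs there are approximation algorithms [10], and two heads at a fixed separation have been analyzed on the average [9]. We know of no earlier polynomial algorithm for the $k$-head problem with $k$ part of the input.

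The difficulty lies in choosing where the heads stop, and it is present even for $k=1$. The optimum order for one head in Table 1 ends at 82, not at the rightmost endpoint 90. As we read it, the patching rule of [8] keeps the end at 90 and yields cost 113 on this example, although the optimum 87 is reported correctly there. We therefore make no use of that rule, and our proofs also re-establish both theorems of [8].

We start from the flow and spanning tree argument of [2,7], adapted to several heads (Lemma 1). Three further facts lead to the algorithm. There are only $O(n+k)$ candidates in all for the $k$ stopping places. For forward queries, the weight of the spanning tree has a closed form. Finally, this closed form satisfies the Monge inequality, so the standard speed-up of dynamic programming by matrix searching [1] applies.

## 2. The algorithm

Sort the $m=2n+k$ query endpoints and starting locations as $x_1\le\dots\le x_m$, breaking ties arbitrarily. We regard them as distinct *nodes* $1,\dots,m$, and call the nodes of the starting locations *starts*. For $1\le j<m$, *gap* $j$ joins nodes $j$ and $j+1$ and has length $w_j=x_{j+1}-x_j$. We add an outer gap $0$ before node 1 and an outer gap $m$ after node $m$. Both have length
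$$H=(2k+2)\Delta+1,\qquad\text{where }\Delta=x_m-x_1 .$$
We write $w(Y)$ for the total length of a set $Y$ of gaps.

A node is *down* if the reading of a query begins there. It is *up* if it is a start or the reading of a query finishes there. The *level* $a_j$ of gap $j$ is the number of up nodes minus the number of down nodes among $1,\dots,j$. Thus $a_0=0$, $a_m=k$, and consecutive levels differ by one.

Before each of its queries a head makes a *move*, from an up node to a down node. The *stop* of a head is the node where its last query finishes, or its start if it has no query. The stops form a set $T=\{t_1<\dots<t_k\}$ of up nodes. Every node outside $T$ is an end of exactly one move, and no node of $T$ is an end of a move. Hence the number of moves that cross gap $j$ rightwards, minus the number that cross it leftwards, is
$$z_j=a_j-e_j,\qquad\text{where } e_j=|T\cap\{1,\dots,j\}| .$$

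Now let $T$ be any set of $k$ up nodes, and define $e_j$ and $z_j$ by these formulas. Gap $j$ is *balanced* if $z_j=0$. The outer gaps are always balanced. A set $X$ of balanced inner gaps is a *patch* if every node is connected to a start in the undirected graph whose edges are the queries, the unbalanced gaps and the gaps of $X$. Put
$$C(T)=\sum_{j=1}^{m-1}w_j|z_j|+2\min\{w(X): X\text{ is a patch}\}.$$
The first two lemmas hold for any mixture of forward and backward queries.

**Lemma 1.** *Every schedule with stop set $T$ costs at least $C(T)$. Conversely, given a set $T$ of $k$ up nodes and a shortest patch for it, a schedule of cost at most $C(T)$ can be built in $O(m)$ time.*

**Proof.** The moves of a schedule cross gap $j$ at least $|z_j|$ times. A balanced gap that they cross at all is crossed at least twice. These crossed balanced gaps form a patch, because every node lies on the route of some head. This proves the first claim.

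For the converse, let $X$ be the patch. Form a directed graph with one arc for each query, in its reading direction, and with the following *idle* arcs:

- one arc across each unbalanced gap $j$, pointing right if $z_j>0$ and left if $z_j<0$;
- two opposite arcs across each gap of $X$;
- for each integer $c\ge2$, one rightward arc across each maximal run of gaps with $z_j\ge c$, and one leftward arc across each maximal run with $z_j\le-c$.

The difference $z_v-z_{v-1}$ is $-1$ at a down node, $0$ at a node of $T$, and $1$ at any other up node. So at most one run begins at each node, and a scan with a stack finds all the arcs in $O(m)$ time. The idle arcs have total length $C(T)$, and their outdegree minus indegree at $v$ is $z_v-z_{v-1}$.

Add a new vertex with an arc to every start and an arc from every node of $T$. Now indegree equals outdegree everywhere, and the graph is connected since $X$ is a patch. Find an Euler tour and cut it at the new vertex. This gives $k$ walks, one from each start. Let each head answer the queries on its walk, in order. By the triangle inequality, the cost is at most the length of the idle arcs. □

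It thus suffices to minimize $C(T)$. For $1\le r\le k$, let
$$V_r=\{v: v\text{ is an up node and } |a_v-r|\le1\}.$$
A node belongs to at most three of these sets, so their total size is at most $3m$.

**Lemma 2.** *Some optimum schedule has $t_r\in V_r$ for all $r$.*

**Proof.** Among the optimum schedules, take one whose moves make the fewest gap crossings. A move *passes* node $v$ if $v$ lies strictly between its ends. We claim that each stop $v$ is passed by at most one move.

Suppose that a move $u\to l$ passes $v$ and belongs to a head other than the one that stops at $v$. Let its head stop at $u$, and hand the rest of its sequence to the head at $v$. This replaces $u\to l$ by $v\to l$.

Suppose instead that the head that stops at $v$ passes it twice, first by $u\to l$ and later by $u'\to l'$. Its sequence has the form $PQQ'$, where $Q$ runs from $l$ to $u'$ and $Q'$ runs from $l'$ to $v$. Change the sequence to $PQ'Q$. The two moves are replaced by $u\to l'$ and $v\to l$. The old moves consist of the four stretches joining $v$ to $u$, $l$, $u'$ and $l'$. The new ones need at most the three stretches joining $v$ to $u$, $l$ and $l'$.

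In both cases no gap is crossed more often than before, and some gap is crossed less often. This contradicts the choice of the schedule and proves the claim.

No move has an end at $t_r$, so the moves that cross gap $t_r$ are exactly those that pass node $t_r$. Hence $|a_{t_r}-r|=|z_{t_r}|\le1$. □

For the rest of this section all queries are forward. Call two gaps *twins* if they are spanned by the same queries and no start lies between them. For gaps $i<j$, this means that the nodes $i+1,\dots,j$ include no start, and include both endpoints or neither endpoint of each query. Being twins is an equivalence relation, and all gaps of a class have the same level. For a set $Y$ of gaps, define
$$\mu(Y)=\sum_{\text{classes }K}\Bigl(w(K\cap Y)-\max_{j\in K\cap Y}w_j\Bigr),$$
where an empty maximum is 0.

**Lemma 3.** *Let $Z$ be the set of balanced gaps. A set $X\subseteq Z\setminus\{0,m\}$ is a patch if and only if no two gaps of $Z\setminus X$ are twins. A shortest patch has length $\mu(Z)$. It is obtained from $Z$ by omitting one longest balanced gap from each class that meets $Z$.*

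**Proof.** If $i<j$ are twins in $Z\setminus X$, then the nodes $i+1,\dots,j$ include no start, and no edge leaves them. So $X$ is not a patch.

Conversely, suppose that $X$ is not a patch. The gaps of $Z\setminus X$ cut the nodes into intervals, each of them connected. Let $i+1,\dots,j$ be the leftmost interval that is not connected to a start. It contains no start. No query enters it from the left, since all earlier intervals are connected to starts. Therefore $a_j-a_i$ is minus the number of queries that leave it to the right. But $i$ and $j$ are balanced, so
$$a_j-a_i=e_j-e_i\ge0 .$$
Hence no query leaves the interval, and $i$ and $j$ are twins.

The remaining assertions follow, because the outer gaps lie in different classes and are longer than all inner gaps, so both are omitted. □

In the example with heads at 0 and 60, take the stops at 82 and 90. Then $\sum w_j|z_j|=71$. The only balanced twins are the gaps $[40,43]$ and $[53,60]$, both spanned by $q_1$ alone. The shorter one forms the patch, and $C(T)=71+2\cdot3=77$.

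We next split $C(T)$ into terms that involve only consecutive stops. For $1\le r\le k$, let
$$f_r(t)=\sum_{1\le j<t,\ a_j\ge r}w_j\;-\sum_{1\le j<t,\ a_j<r}w_j .$$
The difference $|a_j-(r-1)|-|a_j-r|$ is $1$ if $a_j\ge r$ and $-1$ otherwise. Sum it over the indices $r$ with $t_r>j$, namely $r=e_j+1,\dots,k$. The sum telescopes to $|z_j|-|a_j-k|$. Consequently
$$\sum_{j=1}^{m-1}w_j|z_j|=B+\sum_{r=1}^kf_r(t_r),$$
where $B=\sum_{j=1}^{m-1}w_j|a_j-k|$ does not depend on $T$.

For $0\le r\le k$, let
$$G_r(s,t)=\{j: s\le j<t,\ a_j=r\},\qquad g_r(s,t)=2\mu(G_r(s,t)).$$
Put $t_0=0$ and $t_{k+1}=m+1$. Then $Z$ is the union of the sets $G_r(t_r,t_{r+1})$, and no class meets two of these sets. Lemma 3 gives
$$C(T)=B+\sum_{r=1}^kf_r(t_r)+\sum_{r=0}^kg_r(t_r,t_{r+1}).\tag{1}$$

We minimize (1) by dynamic programming. Set $V_0=\{0\}$, $V_{k+1}=\{m+1\}$, $f_{k+1}=0$ and $D_0(0)=0$. For $r=0,\dots,k$, $s\in V_r$ and $t\in V_{r+1}$, define
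$$M_r(s,t)=D_r(s)+g_r(s,t)+H\max(0,s-t+1),$$
$$D_{r+1}(t)=f_{r+1}(t)+\min_{s\in V_r}M_r(s,t).\tag{2}$$
Thus $D_{k+1}(m+1)$ is a minimum over all sequences with $t_r\in V_r$, and the term in $H$ penalizes those that are not strictly increasing.

A strictly increasing sequence has value $C(T)-B$. This is at most $(k+2)\Delta$, since $|f_r|\le\Delta$ and a patch has length at most $\Delta$. Any other sequence has value at least $H-k\Delta>(k+2)\Delta$. By Lemmas 1 and 2, the optimum cost is therefore $B+D_{k+1}(m+1)$, and tracing back through (2) yields a set $T$ that minimizes $C(T)$.

**Lemma 4.** *Each $M_r$ is a Monge matrix: if $s\le s'$ and $t\le t'$, then*
$$M_r(s,t)+M_r(s',t')\le M_r(s,t')+M_r(s',t).$$

**Proof.** The terms $D_r$ cancel. The penalty satisfies the inequality because it is a convex function of $s-t$. It remains to consider $g_r$.

The function $\mu$ is nondecreasing, since adding a gap raises a maximum by at most the length of that gap. It also satisfies
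$$\mu(Y)+\mu(Y')\le\mu(Y\cup Y')+\mu(Y\cap Y').$$
Indeed, within one class the total lengths on the two sides agree. The maximum over the union is the larger of the maxima over $Y$ and $Y'$, and the maximum over the intersection is at most the smaller.

Now take $Y=G_r(s,t)$ and $Y'=G_r(s',t')$. Their intersection is $G_r(s',t)$, and their union is contained in $G_r(s,t')$. □

To evaluate the entries we use range queries. After linear preprocessing of an array, the minimum or maximum of any subarray can be found in constant time [3].

**Lemma 5.** *In $O(m)$ time we can find the twin classes and all values $f_r(t)$ with $t\in V_r$. Within the same time we can prepare to evaluate $g_r(s,t)$, for any $s\in V_r$ and $t\in V_{r+1}$, in constant time.*

**Proof.** Let $\pi(v)=0$ if $v$ is a start. If $v$ is an endpoint of $q_h$, let $\pi(v)$ be the node of $L_h$. Two gaps $i<j$ of equal level are twins if and only if
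$$\pi(v)>i\quad\text{for all } v=i+1,\dots,j.\tag{3}$$
Necessity is clear. Conversely, (3) says that these nodes include no start, and that each right endpoint among them comes with its left endpoint. Since $a_i=a_j$, there are no further left endpoints among them.

List the gaps of each level from left to right. Condition (3) persists when $j$ is decreased, so every class is a contiguous part of its list. The classes are therefore found by one range minimum query for each pair of neighbors in a list.

Scan the nodes from left to right. At each up node $v$, record the number of gaps of level $r$ to its left, for the five values of $r$ with $|a_v-r|\le2$. These counts identify $G_r(s,t)$ as a range in the list of level $r$. Such a range consists of whole classes and at most two partial ones. Prefix sums give its total length and the sum of the maxima of its whole classes. Range maximum queries handle the partial classes. So $g_r(s,t)$ takes constant time.

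Finally, $f_r(t)=2P_r(t)-(x_t-x_1)$, where $P_r(t)$ is the total length of the gaps $j<t$ of level at least $r$. During the scan keep a counter $c_r$, initially 0, for each $r=1,\dots,k$. Subtract $x_v$ from $c_r$ when node $v$ raises the level from $r-1$ to $r$. Add $x_v$ to it when $v$ lowers the level from $r$ to $r-1$. Just after node $t$, the value $P_r(t)$ equals $c_r+x_t$ if $a_t\ge r$, and $c_r$ otherwise. Each node changes at most one counter and needs at most three values. □

The algorithm of Aggarwal, Klawe, Moran, Shor and Wilber [1] finds all column minima of an $\alpha\times\beta$ Monge matrix in $O(\alpha+\beta)$ time, if each entry can be evaluated in constant time. By Lemmas 4 and 5, stage $r$ of (2) thus takes $O(|V_r|+|V_{r+1}|)$ time, and all stages together take $O(m)$. Given the resulting $T$, Lemma 3 supplies a shortest patch and Lemma 1 supplies an optimum schedule, again in $O(m)$ time. We have proved the main result.

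**Theorem 6.** *For $n$ forward queries and any number $k$ of heads with given starting locations, the query sequencing problem can be solved exactly in $O(n+k)$ time, once the endpoints and starting locations are sorted.*

Including the sort, the time is $O((n+k)\log(n+k))$. If the locations are integers bounded by a fixed polynomial in $n+k$, radix sorting makes it $O(n+k)$. Batches of backward queries are handled by reflecting the line.

The sort cannot be avoided. Given distinct positive integers $y_i$, take the queries $[2y_i,2y_i+1]$ and one head at 0. Every order must reach the rightmost endpoint, and only the increasing order never moves left. It is therefore the unique optimum, and finding it sorts the $y_i$.

## 3. Other reading directions

Lemma 3 fails when queries run in both directions, and a general spanning tree computation is needed. We use Eppstein's offline algorithm [5]. Given a graph with $O(m)$ edges and a list of $O(m)$ changes of edge weights, it finds the successive changes of the minimum spanning tree in $O(m\log m)$ total time.

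**Theorem 7.** *(a) For every fixed $k$, the $k$-head problem with forward and backward queries can be solved in $O(n^k\log n)$ time. In particular, one head takes $O(n\log n)$ time.*

*(b) The one-head problem in which all queries are two-way can be solved in $O(n\log n)$ time.*

**Proof.** (a) Consider the graph on the nodes whose edges are the queries, the inner gaps, and a path through the starts. Give each balanced gap $j$ the weight $w_j$, and all other edges the weight 0. The balanced gaps in a minimum spanning tree form a shortest patch.

Fix $k-1$ stops, in $O(m^{k-1})$ ways, and let the remaining stop $t$ run through $1,\dots,m$. Passing from $t$ to $t+1$ changes only $z_t$, and so changes at most one weight. One run of Eppstein's algorithm therefore gives $C(T)$ for all $t$ for which $T$ consists of $k$ distinct up nodes. Take the best $T$ and apply Lemma 1.

(b) Suppose the head stops at the query endpoint $t$. Every other node is an end of exactly one move. So the number of moves that cross gap $j$ has the parity of $j-e_j$. Let $z_j\in\{0,1\}$ now denote this parity, and define balanced gaps, patches and $C(\{t\})$ as before. The lower bound of Lemma 1 holds with the same proof.

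Conversely, form an undirected multigraph from the queries, one copy of each unbalanced gap, and two copies of each gap of a shortest patch. It is connected, and its nodes of odd degree are the start and $t$. An Euler trail from the start orders and orients the queries at cost at most $C(\{t\})$. The best $t$ is found by the sweep in (a). □

Part (a) answers the question of [8] within the time bound of that paper. The remaining entries of Table 2 show that neither Theorem 6 nor Theorem 7 extends to a larger set of query types in polynomial time, unless P = NP.

**Theorem 8.** *The query sequencing problem is strongly NP-hard in each of the following cases:*

*(a) there is one head, and each query is forward or two-way;*

*(b) $k$ is part of the input, and each query is forward or backward;*

*(c) $k$ is part of the input, and all queries are two-way.*

**Proof.** We reduce from 3-satisfiability. Let the formula have variables $y_1,\dots,y_\nu$ and $d$ clauses, each on three distinct variables. Put
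$$\ell=2d+1,\qquad b_h=h\bigl((2\nu+2)\ell+1\bigr).$$
The *block* of $y_h$ is the interval $[b_h-\ell,\,b_h+\ell]$. Its right half stands for true and its left half for false. The blocks are more than $2\nu\ell$ away from each other and from location 0. Our cost bounds will be at most $2\nu\ell$, so a schedule within the bound makes no move into or out of a block. All locations are polynomially bounded integers.

If clause number $\gamma$ contains $y_h$, *mark* location $b_h+\gamma$. If it contains $\neg y_h$, mark $b_h-\gamma$. For the three marks $p<p'<p''$ of a clause, create a *triangle* of queries $[p,p']$, $[p',p'']$ and $[p,p'']$. In all three cases it will be permitted to read the first two forward and the third backward. A head at any of the three marks can then answer the triangle and return at no cost.

No mark will be a starting location or an endpoint of a query outside its triangle. Hence every schedule has a move of positive length ending at a mark of each clause. This gives the following fact.

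$(*)$ *If in each block the moves stay within one half, then these halves define a satisfying assignment.*

*Cases (b) and (c).* Put one head at each $b_h$, and add two queries $[b_h-\ell,b_h+\ell]$ for each $h$. In case (b), one of these two is forward and the other backward, and the triangles are directed as above. In case (c), all queries are two-way. The cost bound is $\nu\ell$.

Given a satisfying assignment, each head travels to the end of the half chosen for its variable, and there answers the two queries of its block. Each triangle is answered on the way, at the mark of one of its true literals. The cost is $\nu\ell$.

Conversely, consider a schedule within the bound, with any reading directions. Every location is an endpoint of an even number of queries. So the number of move ends at a location has the parity of the number of starts plus the number of stops there. Each block contains an even number of move ends and one start, hence an odd number of stops. As there are $\nu$ stops, each block contains exactly one. A unit segment of block $h$ is therefore crossed by an odd number of moves exactly when it lies between $b_h$ and this stop.

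For the two queries of block $h$ to be answered, some move must go from $b_h$ or a mark to an end of the block. It crosses the outermost $\ell-d$ unit segments on that side. If the stop is not at that end, these segments are crossed at least twice, at cost at least $2(\ell-d)>\ell$. If the stop is at that end, the block costs at least $\ell$, with equality only if the moves stay in that half. The bound forces equality in every block, and $(*)$ applies.

*Case (a).* Put the head at 0. In each triangle, let $[p,p']$ and $[p',p'']$ be forward and let $[p,p'']$ be two-way. For each $h$, add two forward queries $[0,b_h]$ and the three two-way queries
$$[0,b_h-\ell],\qquad[0,b_h+\ell],\qquad[b_h-\ell,b_h+\ell].$$
The cost bound is $2\nu\ell$.

Given a satisfying assignment, treat the variables in turn. Let $u$ be the end of the chosen half of block $h$, and let $u'$ be the other end. The head reads from 0 to $b_h$, travels to $u$, and reads back to 0. It then reads to $b_h$ again, travels to $u$, reads to $u'$, and reads back to 0. The triangles are answered on the way, as before. Each block costs $2\ell$.

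Conversely, consider a schedule within the bound. Take any point strictly between 0 and the first block, or strictly between consecutive blocks. No move crosses it, and it is spanned by equally many forward and two-way queries. So the head crosses it an even number of times, in alternating directions. It follows that all two-way queries spanning the point are read backward, and that the head finishes to its left. Thus the head finishes at 0, and every two-way query other than the queries $[b_h-\ell,b_h+\ell]$ is read backward.

Let $u$ be the end of block $h$ at which the reading of $[b_h-\ell,b_h+\ell]$ begins. Two queries finish at $b_h$ and none begins there. Two begin at $u$ and none finishes there. At every other location of the block, equally many begin and finish. The moves in the block therefore carry a net flow of two units from $b_h$ to $u$. They cost at least $2\ell$, with equality only if they stay in that half. Again the bound forces equality in every block, and $(*)$ applies. □

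By reflection, case (a) also holds with backward queries in place of forward ones. This completes Table 2.

Two questions remain open. Can the one-head problems of Theorem 7 be solved in linear time after sorting? And can the exponent of $n$ in Theorem 7(a) be made independent of $k$, at the price of a factor that depends only on $k$?

## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor and R. Wilber, Geometric applications of a matrix-searching algorithm, *Algorithmica* **2** (1987) 195–208.

[2] M.J. Atallah and S.R. Kosaraju, Efficient solutions to some transportation problems with applications to minimizing robot arm travel, *SIAM J. Comput.* **17** (1988) 849–869.

[3] M.A. Bender and M. Farach-Colton, The LCA problem revisited, in: *Proc. LATIN 2000*, Lecture Notes in Computer Science **1776** (Springer, 2000) 88–94.

[4] Y. Chen, K. Shi and C. Xu, An optimal algorithm for the stacker crane problem on fixed topologies, arXiv:2410.06764 (2024).

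[5] D. Eppstein, Offline algorithms for dynamic minimum spanning tree problems, *J. Algorithms* **17** (1994) 237–250.

[6] G.N. Frederickson, A note on the complexity of a simple transportation problem, *SIAM J. Comput.* **22** (1993) 57–61.

[7] P.C. Gilmore and R.E. Gomory, Sequencing a one state-variable machine: A solvable case of the traveling salesman problem, *Oper. Res.* **12** (1964) 655–679.

[8] J.G. Kollias, Y. Manolopoulos and C.H. Papadimitriou, The optimum execution order of queries in linear storage, *Inform. Process. Lett.* **36** (1990) 141–145.

[9] Y. Manolopoulos and J.G. Kollias, Performance of a two-headed disk system when serving database queries under the scan policy, *ACM Trans. Database Systems* **14** (1989).

[10] W. Yu, R.-Y. Dai and Z.-H. Liu, Approximation algorithms for multi-vehicle stacker crane problems, *J. Oper. Res. Soc. China* (2023).
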